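# Exact Solution of Well-Conditioned Generalized Linear-Quadratic Control Problems in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time control problems of Rockafellar and Wets are considered in the fully quadratic case, on a time line or a scenario tree with $N$ nodes. When the dimensions and the number of inequalities at each node are bounded, exact primal and dual solutions are found deterministically in $O(\gamma^2N\log^2(2\gamma N))$ arithmetic operations and comparisons. Here $\gamma\ge1$ bounds the coupling through the dynamics relative to the quadratic terms. The numerical data enter the estimate only through $\gamma$, and no nondegeneracy is required. For boxes and diagonal quadratic terms the estimate is polynomial in the dimensions, provided that $\gamma$ also covers the coupling within each period. Similar estimates are obtained for uniformly independent state-control constraints and for well-conditioned box-constrained quadratic programs of small treewidth.

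**Keywords:** discrete-time optimal control, multistage stochastic programming, generalized linear-quadratic programming, exact algorithms, arithmetic complexity, decomposition.

## 1. Introduction

Rockafellar and Wets [**1**] expressed a broad class of constrained control problems as saddlepoint problems that decompose by time and by atoms of information. They expected the size of these problems to favor approximate methods over exact ones. Without inequalities there is no such tradeoff, because a Riccati recursion gives the exact solution at a cost proportional to the number $N$ of periods or scenario-tree nodes. The question taken up here is how much of this efficiency survives when inequalities are present.

We treat the *fully quadratic* case, in which the quadratic terms in both the primal and the dual controls are positive definite. In stochastic problems we assume that information increases with time and that the coefficients of each transition are known once it has occurred. For bounded local size we prove that

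$$O\big(\gamma^2N\log^2(2\gamma N)\big)$$

operations suffice for an exact solution. The coupling constant $\gamma$ is of the kind that governs the iterative methods of Rockafellar [**2**] and Zhu and Rockafellar [**3**], whose guarantees amount to order $\gamma^2N$ operations for each digit of accuracy. Apart from logarithmic factors, the exact solution is thus available at the price those guarantees assign to one digit. For uniformly scaled data, $\gamma$ stays bounded when the horizon of a stable system grows or the mesh of a continuous-time problem is refined. It also has a bound independent of the probabilities.

Much is known about approximate solutions. Interior-point steps can be computed in linear time [**4**]. Dong, Lee and Ye [**5**] for linear programs, and Gu, Song and Zhang [**6**] for quadratic programs, reach accuracy $\varepsilon$ in nearly $N\log(1/\varepsilon)$ operations when the treewidth is small. These results need no moderate bound on $\gamma$, but they do not yield exact solutions in nearly linear time. Even for a trajectory as simple as $x_\tau=(-1/2)^\tau$, a one-sided penalty turns on and off by exponentially small margins. Separating such margins by approximation takes order $N$ digits, hence order $N^2$ operations. For general real data no number of digits is enough in advance.

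Exact methods whose operation counts are independent of the right-hand sides and linear costs go back to Tardos [**7**] and, for strictly convex quadratic programs, to Granot and Skorin-Kapov [**8**]. Their counts are far from linear. Faster methods are known for special structures. These include linear time for tridiagonal complementarity problems with Minkowski matrices [**9**], quadratic time for box-constrained quadratic programs on forests, even nonconvex ones [**10**], and nearly linear time for linear programs of bounded treedepth [**11**]. None of these covers vector states over an unbounded horizon. For that case we know of no earlier exact method with a subquadratic count, even for bounded $\gamma$.

Our method draws on several existing ideas. It discards alternatives by proximity, as in [**7**], and it skips empty scales and charges the other scales to discarded objects, as in Orlin's flow algorithm [**12**]. The underlying contraction is Peaceman–Rachford splitting [**13**]. Iterates are kept sparse by thresholding, as in adaptive wavelet methods [**14**] and sparse homotopy methods [**15**]. Linear systems are condensed over a balanced hierarchy, as in parallel Riccati methods [**16**], [**17**], and large components are located by descending the hierarchy, as in [**5**].

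What is new is a local model under which a node needs individual attention only while one of its margins is near the current scale, together with an inequality that pays for the nodes examined unnecessarily. There may be order $N$ relevant scales, but the total work over all of them is nearly linear.

An *operation* means an addition, subtraction, multiplication, division or comparison of real numbers, or a memory access. The estimates are not bit counts. They do not extend to the purely linear case, to arbitrary hard state constraints, or to arbitrary information fields.

## 2. Generalized Linear-Quadratic Programming and Fixed Points.

Let $U$ and $V$ be nonempty polyhedral convex sets, and let

$$J(u,v)=p{\cdot}u+\tfrac12u{\cdot}Pu+q{\cdot}v-\tfrac12v{\cdot}Qv-v{\cdot}Du. \tag{2.1}$$

The primal problem of [**1**] is to minimize $\sup_{v\in V}J(u,v)$ over $U$, and the dual is to maximize $\inf_{u\in U}J(u,v)$ over $V$. Suppose that $P$ and $Q$ are symmetric and positive definite. There is then a unique saddlepoint, and its components solve the two problems.

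We measure $\zeta=(u,v)$ by $\|\zeta\|^2=\|u\|^2+\|v\|^2=u{\cdot}Pu+v{\cdot}Qv$. Orthogonality and normal cones refer to this norm. Write $D=D^0+D^1$, where $D^1$ will be the part handled locally, and let $\gamma\ge1$ be an integer such that

$$|v{\cdot}D^0u|\le\gamma\|u\|\,\|v\|\quad\text{for all vectors }u,v. \tag{2.2}$$

With an asterisk denoting the transpose, the saddlepoint condition is $0\in F(\zeta)+G(\zeta)$, where

$$\begin{aligned}F(\zeta)&=\big(u+P^{-1}(p-D^{0*}v),\ v+Q^{-1}(D^0u-q)\big),\\ G(\zeta)&=\big(-P^{-1}D^{1*}v,\ Q^{-1}D^1u\big)+N_{U\times V}(\zeta).\end{aligned}$$

For $\kappa>0$ define $\Phi=2(I+G/\kappa)^{-1}-I$, and define $W:\xi\mapsto z$ through

$$\xi=\zeta+F(\zeta)/\kappa,\qquad z=\zeta-F(\zeta)/\kappa. \tag{2.3}$$

The next two propositions are standard splitting estimates, cf. [**13**].

**Proposition 2.1.** *For $\kappa=\gamma+1$, the mapping $\Phi$ is nonexpansive, and $W$ is affine with*

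$$(1+1/\gamma)\|W(\xi)-W(\xi')\|\le\|\xi-\xi'\|. \tag{2.4}$$

*If $\bar z$ is the unique fixed point of $W\circ\Phi$, the saddlepoint is $\frac12(\bar z+\Phi(\bar z))$.*

**Proof.** The operator $G$ is maximal monotone, so its reflected resolvent $\Phi$ is everywhere defined and nonexpansive. The linear part of $F$ is $I+S$, with $S$ skew and $\|S\|\le\gamma$. Increments in (2.3) therefore satisfy

$$\kappa^2\|\xi\|^2=(\gamma+2)^2\|\zeta\|^2+\|S\zeta\|^2,\qquad \kappa^2\|z\|^2=\gamma^2\|\zeta\|^2+\|S\zeta\|^2\le2\gamma^2\|\zeta\|^2.$$

Thus $\xi$ determines $\zeta$, and the increments obey $\|\xi\|^2\ge(1+2(\gamma+1)/\gamma^2)\|z\|^2$. This implies (2.4).

For $\xi=\Phi(\bar z)$ and $z=\bar z$ we have $\zeta=\frac12(\xi+z)=(I+G/\kappa)^{-1}\bar z$. Hence $-F(\zeta)=\kappa(\bar z-\zeta)\in G(\zeta)$. □

**Proposition 2.2.** *Let $h$ be a quadratic function whose Hessian lies between $H$ and $\gamma^2H$, with $H$ positive definite, and let $Z$ be a nonempty polyhedron. Use the norm given by $H$, and take $F=H^{-1}\nabla h$, $G=N_Z$ and $\kappa=\gamma$. Then the conclusions of Proposition 2.1 hold, with the minimizer of $h$ over $Z$ in place of the saddlepoint.*

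**Proof.** The linear part of $F$ is self-adjoint, with eigenvalues $t\in[1,\gamma^2]$. For these, $|\gamma-t|/(\gamma+t)\le\gamma/(\gamma+1)$, which gives (2.4). The rest is unchanged. □

Two structural conditions on $\Phi$ and $W$ will be used. The first expresses decomposability.

**(A)** The space is an orthogonal product of $M$ *blocks* of dimension at most $k$, each with a norm $|\cdot|$ given by a positive definite matrix. One has $\Phi(z)=(\Phi_i(z_i))_{i=1}^M$, where each $\Phi_i$ is nonexpansive and can be evaluated in $\varphi$ operations. For each $i$ a list $\mathcal L_i$ of at most $m$ nonexpansive affine mappings is given, and at every point $\Phi_i$ agrees with some member of $\mathcal L_i$.

**Proposition 2.3.** *Suppose that the norm, the constraints and $D^1$ split into blocks of dimension at most $k$, each constrained by at most $f$ inequalities. Then* (A) *holds with $m=\sum_{j\le k}\binom fj$ and $\varphi=O(m(k+f)^3)$. Each list can be formed within the same bound.*

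**Proof.** Take a linearly independent set of inequalities of a block, and let $Y$ be the affine set on which they hold as equations. Replacing the normal cone in $G$ by $N_Y$ gives a maximal monotone affine relation. Its reflected resolvent is nonexpansive and affine. It is found by solving one linear system, which also gives the multipliers. Put this mapping on the list.

At a given point the resolvent for $Y$ equals the true resolvent whenever its value is feasible and the multipliers are nonnegative. By Carathéodory's theorem for cones this occurs for some $Y$, so $\Phi_i$ can be evaluated by trying each. □

The second condition expresses the dynamical structure.

**(B)** The affine mapping $W$ is given by a linear system in $\xi$, $z$ and auxiliary unknowns. For every $\xi$ the system has exactly one solution, and in it $z=W(\xi)$. A tree with $n$ nodes and degrees at most 3 is given, with the following properties.

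- Each node has a *bag* of at most $w$ scalar unknowns. The nodes whose bags contain a given unknown form a nonempty subtree.
- Each equation is assigned to a node whose bag contains its unknowns. Each block $i$ is assigned to a node whose bag contains $\xi_i$ and $z_i$.
- No node is assigned more than $w$ equations or more than one block.

The restrictions on degrees and assignments can be met by replacing a node with a path of copies.

**Theorem 2.4.** *Assume* (A), (B) *and* (2.4), *with the integer $\gamma\ge1$ given. Put*

$$\lambda=\log_2(2nmk\gamma),\qquad \Theta=w^3\lambda+\varphi+mk^4.$$

*Then the fixed point $\bar z$ of $W\circ\Phi$ can be computed exactly by a deterministic method in $O(nw^3\lambda+Mm\gamma^2\lambda\Theta)$ operations.*

The proof occupies the next two sections.

## 3. Local Models.

Put

$$\eta=\frac1{8\gamma},\qquad\Gamma=100Mmk^2\gamma,$$

so that $\log\Gamma=O(\lambda)$. The *gap* of $L\in\mathcal L_i$ is $|L(\bar z_i)-\Phi_i(\bar z_i)|$. Gaps are not known to the method. It keeps working lists $\mathcal C_i\subset\mathcal L_i$ and discards only mappings with positive gap. For the analysis, fix $\bar L_i\in\mathcal C_i$ with gap zero, and let $\sigma_i$ be the largest gap in $\mathcal C_i$.

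Choose any $L_i\in\mathcal C_i$ and form the affine mapping

$$\Delta_i(z_i)=\big(L(z_i)-L_i(z_i)\big)_{L\in\mathcal C_i}.$$

In the product norm it has Lipschitz constant $2\sqrt m$. Linear parts will be indicated by primes.

**Proposition 3.1.** *In $O(mk^4)$ operations one can find a nonempty affine set $X_i$, with orthogonal projection $\Pi_i$, such that $\Delta_i$ has Lipschitz constant $\eta$ on $X_i$ and*

$$|z_i-\Pi_iz_i|\le k^{3/2}\eta^{-1}|\Delta_i(z_i)|\quad\text{for all }z_i. \tag{3.1}$$

**Proof.** Omit the index $i$, and start with $X$ equal to the whole block. Compute an orthogonal, unnormalized basis of the subspace parallel to $X$. If a basis vector $b$ satisfies $k|\Delta'b|^2>\eta^2|b|^2$, replace $X$ by

$$\{z\in X\mid\langle\Delta(z),\Delta'b\rangle=0\}$$

and repeat. Each replacement lowers the dimension by one. At the end, the Hilbert–Schmidt norm of $\Delta'$ along $X$ is at most $\eta$. Each pass costs $O(mk^3)$.

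A point $z$ of the old set is carried into the new one by subtracting $\langle\Delta(z),\Delta'b\rangle b/|\Delta'b|^2$. This move does not increase $|\Delta|$, and its length is at most $\sqrt k\,\eta^{-1}|\Delta(z)|$. At most $k$ such moves reach the final set, which proves (3.1). □

The *local model* of block $i$ consists of the nonexpansive affine mapping $R_i=L_i\circ\Pi_i$ and the *indicator*

$$\mu_i=\big(|s_i|^2+|t_i|^2\big)^{1/2},\quad\text{where }s_i(z_i)=z_i-\Pi_iz_i,\quad t_i(z_i)=\Delta_i(\Pi_iz_i).$$

The function $\mu_i^2$ is quadratic. The mapping $t_i$ has Lipschitz constant $\eta$, and by orthogonality $\mu_i$ has Lipschitz constant 1. For $L\in\mathcal C_i$, comparison with $L(\Pi_iz_i)$ gives

$$|L(z_i)-R_i(z_i)|\le|s_i(z_i)|+|t_i(z_i)|\le2\mu_i(z_i). \tag{3.2}$$

Writing $\bar\mu_i=\mu_i(\bar z_i)$, we have

$$\sigma_i/4\le\bar\mu_i\le\Gamma\sigma_i. \tag{3.3}$$

The first inequality follows from (3.2) applied to $L$ and $\bar L_i$. For the second, combine (3.1) with $\mu_i\le(1+2\sqrt m)|s_i|+|\Delta_i|$ and $|\Delta_i(\bar z_i)|\le2\sqrt m\,\sigma_i$.

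Let $R$, $\Pi$ and $s$ act blockwise. For a *correction* $e=(e_i)$, let $z(e)$ be the unique solution of the linear equation

$$z=W(R(z)+e). \tag{3.4}$$

The method will change only a few components of $e$ at a time, leaving $z(e)$ implicit. The correction that yields $\bar z$ is $\bar e=\Phi(\bar z)-R(\bar z)$, and $|\bar e_i|\le2\bar\mu_i$ by (3.2).

**Proposition 3.2.** *Let $e$ vanish outside an index set $I$, let $z=z(e)$, and define*

$$\varepsilon(e,I)^2=\gamma^2\Big[\sum_{i\in I}|R_i(z_i)+e_i-\Phi_i(z_i)|^2+4\sum_{i\notin I}\mu_i(z_i)^2\Big].$$

*Then*

$$\|z-\bar z\|\le\varepsilon(e,I)\le3\gamma^2\Big[\sum_{i\in I}|e_i-\bar e_i|^2+4\sum_{i\notin I}\bar\mu_i^2\Big]^{1/2}. \tag{3.5}$$

**Proof.** Let $\Psi$ be any nonexpansive mapping with $\Psi(\bar z)=\Phi(\bar z)$. By (2.4),

$$(1+1/\gamma)\|z-\bar z\|\le\|R(z)+e-\Psi(z)\|+\|z-\bar z\|,$$

so $\|z-\bar z\|\le\gamma\|R(z)+e-\Psi(z)\|$. Take $\Psi_i=\Phi_i$ on $I$ and $\Psi_i=\bar L_i$ elsewhere. The first inequality in (3.5) then follows from (3.2).

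Next take $\Psi=R+\bar e$. If $\beta$ denotes the square root in (3.5), this gives $\|z-\bar z\|\le\gamma\|e-\bar e\|\le\gamma\beta$. Both $R_i-\Phi_i$ and $2\mu_i$ have Lipschitz constant 2. Therefore $\varepsilon(e,I)\le\gamma(\beta+2\|z-\bar z\|)\le3\gamma^2\beta$. □

The cost of finding the blocks with large indicators is governed by the *load*

$$\nu(z,\delta)=\sum_i\min\{1,\mu_i(z_i)^2/\delta^2\}.$$

At most $\nu(z,\delta)$ blocks have $\mu_i(z_i)>\delta$.

**Proposition 3.3.** *After $O(nw^3\lambda)$ operations of preparation, $z=z(e)$ can be maintained implicitly so that:*

(a) *changing $R_i$, $e_i$ and $\mu_i^2$ for one block, reading one $z_i$, or reading $\sum_i\mu_i(z_i)^2$ costs $O(w^3\lambda)$;*

(b) *reporting all $i$ with $\mu_i(z_i)>\delta$, together with their $z_i$, costs $O((1+\nu(z,\delta))w^2\lambda)$.*

**Proof.** We split the tree in (B) recursively into connected *clusters* by deleting edges. A cluster with at most three outgoing edges is split into two parts, each with at most $5/6$ of its nodes. This is possible because degrees are at most 3. A part with four outgoing edges is split at an edge that separates these two and two, and such an edge exists for the same reason. The result is a binary hierarchy of depth $O(\lambda)$ that ends in single nodes. Every cluster has at most four outgoing edges, hence at most $4w$ *boundary unknowns* shared with outside bags.

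Add the equations $\xi_i=R_i(z_i)+e_i$ at the node of block $i$. The enlarged system has exactly one solution, by (B) and the uniqueness in (3.4). For a cluster, the boundary values that extend to a solution of its own equations form a nonempty affine set. The extension is unique, since a homogeneous solution vanishing on the boundary extends by zero to a homogeneous solution of the whole system.

For each cluster we store three objects:

- this affine set;
- the affine mapping from it to the boundary values of the two children, or to the whole bag in the case of a single node;
- the quadratic function on it that gives $\sum\mu_i(z_i)^2$ over the blocks of the cluster.

To compute these from the children, intersect their two affine sets, project onto the boundary of the parent, invert this injective projection, and substitute in the sum of the two quadratics. Gaussian elimination does this in $O(w^3)$ operations, and it handles a single node at the same cost.

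A change in one block affects one chain of clusters, and $z_i$ is read by descending that chain. The root has no boundary and holds the total. This proves (a).

For (b), descend only into clusters whose total exceeds $\delta^2$, at a cost of $O(w^2)$ each. Every such cluster contributes at least 1 to the load. Clusters of equal depth are disjoint, so at most $\nu(z,\delta)$ are entered at each depth. □

## 4. The Exact Method.

A *sparse step* with threshold $\delta>0$ replaces $z=z(e)$ by $z^+=z(e^+)$ as follows. Call block $i$ *active* if $\mu_i(z_i)>\delta$. For an active block, let $h_i$ be the largest of $1,\frac12,\frac14,\dots$ with $h_i|s_i(z_i)|^2\le\delta^2$, and put

$$\tilde z_i=z_i-h_is_i(z_i),\qquad e_i^+=\Phi_i(\tilde z_i)-R_i(\tilde z_i). \tag{4.1}$$

For all other blocks put $e_i^+=0$. The shrinkage in (4.1) is a rounded form of Breiman's nonnegative garrote [**18**]. Progress is measured by

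$$\Lambda(z)=\|s(z)-s(\bar z)\|^2+\gamma^{-1}\|z-\bar z\|^2.$$

**Proposition 4.1.** *Let $K\ge1$. Suppose that at most $K$ blocks have $\bar\mu_i>\delta/M$, and that every discarded mapping has gap greater than $2(\|z-\bar z\|+\delta)$. Then*

$$\Lambda(z^+)+\tfrac12\delta^2\nu(z,\delta)\le\Big(1-\frac1{4\gamma}\Big)\Lambda(z)+21\gamma K\delta^2. \tag{4.2}$$

**Proof.** For inactive blocks put $h_i=1$ and $\tilde z_i=\Pi_iz_i$. Write $s_i=s_i(z_i)$ and $\bar s_i=s_i(\bar z_i)$. In every block,

$$\Pi_i\tilde z_i=\Pi_iz_i,\qquad|h_is_i|\le\delta,\qquad h_i|s_i|^2\ge\tfrac12\min\{\delta^2,|s_i|^2\}. \tag{4.3}$$

Let $r$ and $r_+$ be the distances of $z$ and $z^+$ from $\bar z$. Let $a$, $\tilde a$ and $a_+$ be the distances of $s(z)$, $s(\tilde z)$ and $s(z^+)$ from $s(\bar z)$.

We first estimate the effect of solving the linear equation. The segment from $\bar z_i$ to $\tilde z_i$ has length at most $r+\delta$. Since $L-\Phi_i$ has Lipschitz constant 2, no discarded $L$ agrees with $\Phi_i$ anywhere on this segment. Along it, $\Phi_i$ is therefore piecewise affine with pieces from $\mathcal C_i$. For an active block it follows that

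$$R_i(\tilde z_i)+e_i^+-\Phi_i(\bar z_i)=T_i(\tilde z_i-\bar z_i)+\psi_i, \tag{4.4}$$

where $\psi_i=0$ and $T_i$ is a convex combination of linear parts of members of $\mathcal C_i$. For an inactive block, (4.4) holds with $T_i=\bar L_i'$ and $\psi_i=(L_i-\bar L_i)(\Pi_iz_i)$. In that case $|\psi_i|\le|t_i(z_i)|\le\delta$.

In both cases $T_i$ has norm at most 1, and $L_i'-T_i$ has norm at most $\eta$ along $X_i$. Let $T$ and $L'$ be the block-diagonal mappings formed from $T_i$ and $L_i'$. Adding $R(z^+)-R(\tilde z)=L'(\Pi z^+-\Pi z)$ to (4.4), we get

$$R(z^+)+e^+-\Phi(\bar z)=T\big[(s(\tilde z)-s(\bar z))+(\Pi z^+-\Pi\bar z)\big]+(L'-T)(\Pi z^+-\Pi z)+\psi.$$

The two terms in the square brackets are orthogonal, so their sum has norm $Y=(\tilde a^2+r_+^2-a_+^2)^{1/2}$. Put $\chi=\eta r+\|\psi\|$. By (2.4),

$$Y-r_+\ge(1/\gamma-\eta)r_+-\chi.$$

Consequently

$$\tilde a^2-a_+^2=Y^2-r_+^2\ge2r_+(Y-r_+)\ge\frac3{2\gamma}r_+^2-2r_+\chi\ge\frac1\gamma r_+^2-2\gamma\chi^2,$$

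and hence

$$\Lambda(z^+)\le\tilde a^2+4\gamma\eta^2r^2+4\gamma\|\psi\|^2. \tag{4.5}$$

Call a block *heavy* if $\bar\mu_i>\delta/M$, and *light* otherwise. Then

$$\Sigma:=\sum_{\rm light}|t_i(z_i)|^2\le2\eta^2r^2+2\delta^2,\qquad\|\psi\|^2\le K\delta^2+\Sigma. \tag{4.6}$$

We next estimate the effect of shrinkage. Block $i$ contributes

$$|h_is_i|^2-2\langle h_is_i,s_i-\bar s_i\rangle$$

to $\tilde a^2-a^2$. By (4.3), the heavy blocks together contribute at most

$$K\delta^2+2\sqrt K\,\delta r\le(1+4\gamma)K\delta^2+\frac{r^2}{4\gamma}.$$

A light block contributes

$$(h_i^2-2h_i)|s_i|^2+2\langle h_is_i,\bar s_i\rangle\le-\tfrac12\min\{\delta^2,|s_i|^2\}+2\delta^2/M.$$

The negative terms here pay for the load, because

$$\delta^2\nu(z,\delta)\le K\delta^2+\sum_{\rm light}\min\{\delta^2,|s_i|^2\}+\Sigma.$$

Thus

$$\tilde a^2+\tfrac12\delta^2\nu(z,\delta)\le a^2+\frac{r^2}{4\gamma}+(4\gamma+\tfrac32)K\delta^2+2\delta^2+\tfrac12\Sigma.$$

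Together with (4.5) and (4.6), this bounds the left side of (4.2) by

$$a^2+\Big(\frac1{4\gamma}+13\gamma\eta^2\Big)r^2+21\gamma K\delta^2\le a^2+\frac{r^2}{2\gamma}+21\gamma K\delta^2.$$

Finally, $\Lambda(z)\le2r^2$ gives $a^2+r^2/(2\gamma)=\Lambda(z)-r^2/(2\gamma)\le(1-1/(4\gamma))\Lambda(z)$. □

The number of heavy blocks is unknown and has to be guessed. Suppose that $\|z(e)-\bar z\|\le\varepsilon$, where $\varepsilon>0$. A *trial with guess $K$* uses the numbers

$$\theta_j=2\Big(1-\frac1{8\gamma}\Big)^j\varepsilon^2,\qquad\delta_j^2=\frac{\theta_j}{168\gamma^2K}.$$

It takes sparse steps with thresholds $\delta_0,\delta_1,\dots$ for as long as $\gamma\theta_j>\varepsilon^2/\Gamma^6$. At the resulting point $z$ it forms

$$I=\{i\mid\mu_i(z_i)>2\varepsilon/\Gamma^3\}.$$

It then sets $\hat e_i=\Phi_i(z_i)-R_i(z_i)$ on $I$ and $\hat e_i=0$ elsewhere, and computes $\hat\varepsilon=\varepsilon(\hat e,I)$. The trial *succeeds* if $|I|\le K$ and $\hat\varepsilon\le\varepsilon/\Gamma$.

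**Proposition 4.2.** *Suppose that every discarded mapping has gap greater than $\Gamma\varepsilon$ and every retained mapping has gap at most $(\Gamma+4)\varepsilon$. Let $1\le K\le2M$, and suppose that at most $K$ blocks have $\sigma_i>\varepsilon/\Gamma^6$. Then the trial succeeds within*

$$O\big((K\gamma^2\lambda+|\operatorname{supp}e|)\Theta\big) \tag{4.7}$$

*operations, where $|\operatorname{supp}e|$ counts the nonzero blocks of the initial correction. If no block has $\sigma_i>\varepsilon/\Gamma^6$, then also $\hat\varepsilon\le\Gamma^3\max_i\sigma_i$.*

**Proof.** By (3.3), all but at most $K$ blocks have $\bar\mu_i\le\varepsilon/\Gamma^5$. Every threshold used satisfies

$$(\delta_j/M)^2>\frac{\varepsilon^2}{336M^3\gamma^3\Gamma^6}\ge\frac{\varepsilon^2}{\Gamma^{10}}.$$

The first hypothesis of Proposition 4.1 therefore holds at every step.

Let $\Lambda_j$ and $\nu_j$ be the value of $\Lambda$ and the load before step $j$. Initially $\Lambda_0\le\theta_0$. If $\Lambda_j\le\theta_j$, the current error is at most $\sqrt{2\gamma}\,\varepsilon$. Since also $\delta_j\le\varepsilon$, the second hypothesis holds, and we get

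$$\Lambda_{j+1}+\tfrac12\delta_j^2\nu_j\le\Big(1-\frac1{4\gamma}\Big)\Lambda_j+\frac{\theta_j}{8\gamma}\le\theta_{j+1}.$$

By induction this is valid throughout. Dividing the first inequality by $\theta_{j+1}$ yields

$$\frac{\Lambda_{j+1}}{\theta_{j+1}}+\frac{\nu_j}{336\gamma^2K}\le\frac{\Lambda_j}{\theta_j}+\frac1{7\gamma}.$$

There are $O(\gamma\lambda)$ steps. Summing over them, we obtain

$$\sum_j\nu_j=O(K\gamma^2\lambda). \tag{4.8}$$

The last point satisfies $\|z-\bar z\|\le\varepsilon/\Gamma^3$. For $i\in I$ this gives $\bar\mu_i>\varepsilon/\Gamma^3$, so $|I|\le K$. It also gives $|\hat e_i-\bar e_i|\le2\varepsilon/\Gamma^3$ on $I$ and $\bar\mu_i\le3\varepsilon/\Gamma^3$ off $I$. By (3.5),

$$\hat\varepsilon\le18\gamma^2\sqrt M\,\varepsilon/\Gamma^3\le\varepsilon/\Gamma.$$

The trial thus succeeds. If no block has $\sigma_i>\varepsilon/\Gamma^6$, then $I$ is empty, and (3.5) and (3.3) give

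$$\hat\varepsilon\le6\gamma^2\sqrt M\,\Gamma\max_i\sigma_i\le\Gamma^3\max_i\sigma_i.$$

It remains to count operations. Throughout the trial,

$$|s_i(z_i)|\le\bar\mu_i+\|z-\bar z\|\le\Gamma^3\varepsilon,\qquad \delta_j>\varepsilon/\Gamma^5,$$

so each $h_i$ is found in $O(\lambda)$ halvings. By Proposition 3.3, step $j$ costs $O((1+\nu_j)\Theta)$, including the later erasure of its corrections. Erasing the initial correction costs $O(|\operatorname{supp}e|\,\Theta)$.

In the final report, the blocks with $\bar\mu_i\le\varepsilon/\Gamma^5$ contribute at most 1 to the load, because $\mu_i(z_i)^2\le2\bar\mu_i^2+2|z_i-\bar z_i|^2$. That load is therefore at most $K+1$. The sum over $i\notin I$ in $\varepsilon(\hat e,I)$ is obtained by subtracting $|I|$ terms from the stored total. Now (4.7) follows from (4.8). □

The method starts with the full lists, their local models, $e=0$ and $\varepsilon=\varepsilon(0,\emptyset)$. While $\varepsilon>0$, it performs a *round* consisting of two steps.

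*Step 1 (discarding).* With $z=z(e)$, report the blocks having $\mu_i(z_i)>\varepsilon$. In each of them discard every $L\in\mathcal C_i$ for which

$$|L(z_i)-\Phi_i(z_i)|>(\Gamma+2)\varepsilon.$$

Rebuild the local models of these blocks. Adjust their $e_i$ so that $R_i(z_i)+e_i$ keeps its value, which leaves $z(e)$ unchanged.

*Step 2 (refining).* Run trials with $K=1,2,4,\dots$ until one succeeds. Interrupt a trial if it exceeds the bound (4.7), taken with a sufficiently large absolute constant. Undo each unsuccessful trial from a record of its changes. After a success, replace $(e,\varepsilon)$ by $(\hat e,\hat\varepsilon)$.

When $\varepsilon=0$, the method outputs $z(e)$. Norms and thresholds are needed only through their squares, so no square roots are taken.

**Proof of Theorem 2.4.** The bound $\|z(e)-\bar z\|\le\varepsilon$ holds at the start of every round by Proposition 3.2. This is so even if the preceding trial succeeded with a guess that was too small.

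The quantity tested in Step 1 differs from the gap by at most $2\varepsilon$. Every discarded mapping therefore has gap greater than $\Gamma\varepsilon$, and this remains true as $\varepsilon$ decreases. In particular, no mapping with gap zero is lost.

Conversely, suppose that a retained mapping has gap greater than $(\Gamma+4)\varepsilon$. Then $\bar\mu_i>2\varepsilon$ by (3.3), so its block is reported and the mapping is discarded. The two conditions on gaps in Proposition 4.2 thus hold after Step 1.

Call a pair $(i,L)$ *live* in a round if, at its start, $L\in\mathcal C_i$ and the gap of $L$ exceeds $\varepsilon/\Gamma^6$. Let $K_t$ be the number of blocks with a live pair in round $t$. By Proposition 4.2, Step 2 ends no later than the first guess $K\ge K_t$. That guess is at most $\min\{2M,2K_t+1\}$.

Every round divides $\varepsilon$ by at least $\Gamma$. Eight rounds after a pair first becomes live, its gap exceeds $\Gamma^2\varepsilon$, and it is discarded if it is still present. Each pair is therefore live in at most nine rounds, so

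$$\sum_tK_t\le9Mm. \tag{4.9}$$

If $K_t=0$, the first trial succeeds with $\hat\varepsilon\le\Gamma^3\max_i\sigma_i$. Then either $\hat\varepsilon=0$ or the next round has a live pair. It follows that there are at most $18Mm+1$ rounds. The method terminates, and its output is $\bar z$.

In Step 1, the blocks without a live pair have $\bar\mu_i\le\varepsilon/\Gamma^5$ and together contribute at most 3 to the load. This step costs $O((K_t+1)\Theta)$ and leaves

$$|\operatorname{supp}e|\le2K_{t-1}+K_t+4,$$

where $K_0=0$. Step 2 has $O(\lambda)$ trials with geometrically increasing guesses. The whole round therefore costs $O((K_{t-1}+K_t+1)\gamma^2\lambda\Theta)$. Summing by (4.9) and the bound on the number of rounds gives $O(Mm\gamma^2\lambda\Theta)$. Preparation and output add $O(nw^3\lambda+Mmk^4)$. □

A first consequence can be stated without reference to control.

**Theorem 4.3.** *Consider the minimization of a quadratic function of $N$ variables over a nonempty box. Suppose that its Hessian $E$ satisfies $H\preceq E\preceq\gamma^2H$ for a given positive diagonal matrix $H$ and integer $\gamma\ge1$. Suppose also that a tree decomposition of the graph of $E$ is given, with $O(N)$ bags of size at most $w$. Then the exact minimizer can be found in $O(w^3\gamma^2N\log^2(2\gamma N))$ operations.*

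**Proof.** Apply Propositions 2.2 and 2.3 with scalar blocks, so that $m=3$. Make the tree binary and rooted, and assign each nonzero entry of $E$ to a bag containing both of its indices.

For each bag and each index $j$ in it, introduce an unknown for the part of $(E\zeta)_j$ contributed by that bag and its descendants. Its defining equation involves only the bag and the corresponding unknowns of its children. The complete sum is available at the highest bag containing $j$, and we place the $j$th equations of (2.3) there. This gives (B) with $O(N)$ nodes and bags of size $O(w)$, and Theorem 2.4 applies. □

## 5. Deterministic Control Model.

The primal and dual dynamics in [**1**] are

$$\begin{aligned}x_\tau&=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau&&\text{for }\tau=0,\dots,T,\\ y_\tau&=A_\tau^*y_{\tau+1}+C_\tau^*v_\tau+c_\tau&&\text{for }\tau=1,\dots,T+1.\end{aligned} \tag{5.1}$$

The controls $u_\tau$ and $v_\tau$ range over nonempty polyhedra $U_\tau$ and $V_\tau$. To avoid separate endpoint formulas, we give $x_{-1}$, $y_0$, $y_{T+2}$, $v_0$ and $u_{T+1}$ dimension zero. The Lagrangian is

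$$\begin{aligned}J(u,v)=\sum_{\tau=0}^{T+1}\big[&p_\tau{\cdot}u_\tau+\tfrac12u_\tau{\cdot}P_\tau u_\tau+q_\tau{\cdot}v_\tau-\tfrac12v_\tau{\cdot}Q_\tau v_\tau\\ &-v_\tau{\cdot}D_\tau u_\tau-x_{\tau-1}{\cdot}(C_\tau^*v_\tau+c_\tau)\big].\end{aligned} \tag{5.2}$$

The associated primal and dual problems are denoted by $(\mathcal P_{\rm det})$ and $(\mathcal Q_{\rm det})$. They are fully quadratic when every $P_\tau$ and $Q_\tau$ is positive definite. The primal problem then has hard polyhedral constraints on the controls and differentiable piecewise quadratic penalties on the expressions $q_\tau-C_\tau x_{\tau-1}-D_\tau u_\tau$.

Let $x^0$ be the trajectory generated by $u$ when every $b_\tau$ is zero. Two bounds on the coupling will be used, each required for all $u$ and $v$, feasible or not:

$$\Big|\sum_\tau v_\tau{\cdot}C_\tau x^0_{\tau-1}\Big|\le\gamma\|u\|\,\|v\|, \tag{5.3}$$

$$\Big|\sum_\tau v_\tau{\cdot}(C_\tau x^0_{\tau-1}+D_\tau u_\tau)\Big|\le\gamma\|u\|\,\|v\|. \tag{5.4}$$

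Let $N=T+2$, and let $d\ge1$ bound the dimensions of all the states and controls.

**Theorem 5.1.** *Suppose that the problems are fully quadratic, and let an integer $\gamma\ge1$ be given.*

(a) *Assume* (5.3), *and let each $U_\tau\times V_\tau$ be described by at most $f$ inequalities. Put $m=\sum_{j\le2d}\binom fj$. Then exact solutions to $(\mathcal P_{\rm det})$ and $(\mathcal Q_{\rm det})$ can be found in*

$$O\big(m^2(d+f)^5\gamma^2N\log^2(2d\gamma N)\big)$$

*operations.*

(b) *Assume* (5.4), *and let all $U_\tau$, $V_\tau$ be boxes and all $P_\tau$, $Q_\tau$ diagonal. Then $O(d^4\gamma^2N\log^2(2d\gamma N))$ operations suffice.*

**Proof.** Up to a constant, (5.2) has the form (2.1). In case (a), let $D^1$ consist of the matrices $D_\tau$, and take the pairs $(u_\tau,v_\tau)$ as blocks. In case (b), let $D^1=0$ and take single coordinates as blocks. Condition (2.2) then becomes (5.3) or (5.4), respectively. Propositions 2.1 and 2.3 supply (2.4) and (A).

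Summation by parts in (5.1), as in [**1**, Proposition 3.1], gives

$$\begin{aligned}\nabla_{u_\tau}J&=p_\tau+P_\tau u_\tau-D_\tau^*v_\tau-B_\tau^*y_{\tau+1},\\ \nabla_{v_\tau}J&=q_\tau-Q_\tau v_\tau-D_\tau u_\tau-C_\tau x_{\tau-1}.\end{aligned} \tag{5.5}$$

The components of $F$ are these expressions multiplied by $P_\tau^{-1}$ and $-Q_\tau^{-1}$, with the $D_\tau$ terms omitted in case (a).

Associate with time $\tau$ the unknowns $u_\tau$, $v_\tau$, $x_{\tau-1}$, $y_\tau$, $\xi_\tau$ and $z_\tau$. Every equation in (5.1) and (2.3) involves at most two consecutive times. For given $\xi$ these equations have one solution, because $\xi$ determines the controls and the controls determine the states. Bags formed from consecutive times therefore give (B) with $w=O(d)$.

In case (a) we have $M,n=O(N)$, $k\le2d$ and $\lambda=O(f+\log(2d\gamma N))$. In case (b) we have $M,n=O(dN)$, $k=1$, $m=3$ and $\varphi=O(1)$. Substitution in Theorem 2.4 gives the two estimates. □

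The two cases correspond to the two decompositions in [**1**], namely the saddlepoint subproblems of its Theorem 3.5 and the separate optimizations of its Theorem 3.4. In case (a), neither the size of $D_\tau$ nor the angles between the constraints affect the estimate.

The constant $\gamma$ is easily bounded. Put $\tilde B_\sigma=B_\sigma P_\sigma^{-1/2}$ and $\tilde C_\tau=Q_\tau^{-1/2}C_\tau$. The best constant in (5.3) is at most the spectral norm of the triangular scalar matrix with entries

$$\|\tilde C_\tau A_{\tau-1}\cdots A_{\sigma+1}\tilde B_\sigma\|,\qquad\sigma<\tau.$$

For (5.4), add $\max_\tau\|Q_\tau^{-1/2}D_\tau P_\tau^{-1/2}\|$. If $\|A_\tau\|\le a<1$ and $\|\tilde B_\tau\|,\|\tilde C_\tau\|\le c$, the row and column sums of the triangular matrix bound its norm by $c^2/(1-a)$ for every $T$.

Consider instead the Euler discretization of a problem on a fixed interval, with bounded coefficients and uniformly positive definite quadratic terms. The entries are then $O(1/T)$, except that they are $O(T^{-1/2})$ in the first column and last row and $O(1)$ in their common corner. The Frobenius norm is therefore bounded independently of $T$. In both situations, for bounded $d$ and $f$, Theorem 5.1(a) gives exact solutions in $O(T\log^2T)$ operations.

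## 6. Stochastic Control Model.

Now let the data be random variables on a finite probability space whose points have positive probability. As in [**1**], fields $\mathcal G_\tau$ describe the information available. The controls $u_\tau$, $v_\tau$ and the data $U_\tau$, $V_\tau$, $p_\tau$, $P_\tau$, $q_\tau$, $Q_\tau$, $D_\tau$ are $\mathcal G_\tau$-measurable. The problems $(\mathcal P_{\rm sto})$ and $(\mathcal Q_{\rm sto})$ are those associated with $\mathcal J=E\{J\}$. We assume in addition that

$$\begin{gathered}\mathcal G_0\subset\mathcal G_1\subset\dots\subset\mathcal G_{T+1},\\ A_\tau,B_\tau,b_\tau\text{ are }\mathcal G_{\tau+1}\text{-measurable},\qquad C_\tau,c_\tau\text{ are }\mathcal G_\tau\text{-measurable}.\end{gathered} \tag{6.1}$$

The atoms of the fields then form a scenario tree, or a forest if $\mathcal G_0$ is not trivial. The data are given node by node. Let $N$ now be the number of nodes, that is, the sum over $\tau$ of the number of atoms of $\mathcal G_\tau$. No bound is placed on the depth or the branching.

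In (5.3) and (5.4) the sums are replaced by their expectations, the controls are required to be measurable, and

$$\|u\|^2=E\Big\{\sum_\tau u_\tau{\cdot}P_\tau u_\tau\Big\},\qquad\|v\|^2=E\Big\{\sum_\tau v_\tau{\cdot}Q_\tau v_\tau\Big\}.$$

By the Cauchy–Schwarz inequality, a constant $\gamma$ that serves in every scenario separately also serves here, whatever the probabilities.

**Theorem 6.1.** *Under* (6.1), *and with these meanings of $N$,* (5.3) *and* (5.4), *both assertions of Theorem 5.1 hold for the fully quadratic problems $(\mathcal P_{\rm sto})$ and $(\mathcal Q_{\rm sto})$.*

**Proof.** Let $\alpha$ be an atom of $\mathcal G_\tau$, with probability $\pi_\alpha$. In the variables $(u_\alpha,v_\alpha)$, the function $\mathcal J$ has the form (2.1) up to a constant, with diagonal blocks $\pi_\alpha P_\alpha$ and $\pi_\alpha Q_\alpha$. Conditions (2.4) and (A) follow as before, with nodes in place of times. Only (B) needs further argument.

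By (6.1), $x_{\tau-1}$ has a constant value $x_\alpha$ on $\alpha$. Let $y_\alpha$ be the conditional expectation of $y_\tau$ on $\alpha$. For a successor $\beta$ of $\alpha$, let $A_\beta$, $B_\beta$, $b_\beta$ be the values of $A_\tau$, $B_\tau$, $b_\tau$ on $\beta$. Taking conditional expectations in (5.1) gives

$$x_\beta=A_\beta x_\alpha+B_\beta u_\alpha+b_\beta,\qquad y_\alpha=\sum_\beta\frac{\pi_\beta}{\pi_\alpha}A_\beta^*y_\beta+C_\alpha^*v_\alpha+c_\alpha. \tag{6.2}$$

In the same way, (5.5) gives

$$\begin{aligned}\pi_\alpha^{-1}\nabla_{u_\alpha}\mathcal J&=p_\alpha+P_\alpha u_\alpha-D_\alpha^*v_\alpha-\sum_\beta\frac{\pi_\beta}{\pi_\alpha}B_\beta^*y_\beta,\\ \pi_\alpha^{-1}\nabla_{v_\alpha}\mathcal J&=q_\alpha-Q_\alpha v_\alpha-D_\alpha u_\alpha-C_\alpha x_\alpha.\end{aligned} \tag{6.3}$$

Give $\alpha$ a bag containing $u_\alpha$, $v_\alpha$, $x_\alpha$, $y_\alpha$, $\xi_\alpha$ and $z_\alpha$. Order its successors, and introduce unknowns for the partial sums of the two sums over $\beta$. Attach to the bag of $\alpha$ a path with one bag for each successor. The path bag for $\beta$ contains the unknowns of $\alpha$ and $\beta$ and the partial sums just before and after $\beta$ is included. Attach the bag of $\beta$ to it.

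The equations that need the complete sums are placed at the end of the path, or at the bag of $\alpha$ if there are no successors. If there are several roots, join them in a path. The resulting tree has $O(N)$ bags of size $O(d)$, and each unknown occupies a subtree. Unique solvability holds as in Theorem 5.1. After bags are copied to accommodate scalar blocks in case (b), Theorem 2.4 applies with the same parameters as before. □

Hard constraints that involve states and controls jointly correspond to singular $Q_\tau$. They can be treated when the dual problem is well conditioned.

**Theorem 6.2.** *Assume* (6.1). *Let each $U_\tau$ be the whole space, $P_\tau$ positive definite, $V_\tau$ a box, and $Q_\tau$ positive semidefinite. Suppose that the Hessian of the quadratic function*

$$h(v)=-\min_u\mathcal J(u,v)$$

*lies between $H$ and $\gamma^2H$, for a given positive diagonal matrix $H$ and integer $\gamma\ge1$. Then exact solutions to $(\mathcal P_{\rm sto})$ and $(\mathcal Q_{\rm sto})$ can be found in $O(d^4\gamma^2N\log^2(2d\gamma N))$ operations. The deterministic case is included.*

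**Proof.** Apply Propositions 2.2 and 2.3 to $h$, with scalar blocks. The minimizer $u(v)$ is determined by setting the first expression in (6.3) equal to zero, and $\nabla h(v)=-\nabla_v\mathcal J(u(v),v)$. These equations, together with (6.2) and (2.3), have a unique solution for each $\xi$, and they fit in the bags just constructed. Theorem 2.4 therefore gives the minimizer $\bar v$ of $h$ over the box within the stated bound.

One backward pass through (6.2) and (6.3) gives $u(\bar v)$. The optimality condition for $\bar v$ says that it maximizes the concave function $\mathcal J(u(\bar v),\cdot)$ over the box. Hence $(u(\bar v),\bar v)$ is a saddlepoint. □

When $Q_\tau=0$ and $V_\tau$ is the nonnegative orthant, the primal constraints are $C_\tau x_{\tau-1}+D_\tau u_\tau\ge q_\tau$. The hypothesis of Theorem 6.2 is then a uniform linear independence condition on all of these constraints, active or not. It remains open whether the factor $\gamma^2$ in these estimates can be replaced by a power of $\log(2\gamma)$ while the dependence on $N$ stays nearly linear.
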